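# THE REACH OF SEPARABLE APPROXIMATIONS IN MULTISTAGE NETWORKS WITH RANDOM ARC CAPACITIES

Claude

*Autonomous unpublished manuscript*

We study the practice of replacing the expected recourse functions of a multistage fleet network with separable convex functions. In our model, periods are independent, each location holds a bounded number of vehicles, and any vehicle can move empty at bounded cost. For divisible flows and arbitrary capacity distributions, we show that the tightest separable upper bound that can be certified period by period is the value of a convex program. We compute it to any accuracy from polynomially many sampled network problems. We then consider integer flows, Poisson demand of bounded volume per location, and empty costs that depend on relatively few zones. With a fixed tie-breaking rule, separable approximations are asymptotically optimal for all such costs exactly when the sum of the squared lane rates is small compared with the number of locations. The loss per location and period then vanishes uniformly in the horizon, even though the recourse function can remain far from separable. Under the same conditions, a near-optimal approximation can be computed in polynomial time for divisible flows, whereas finding one is NP-hard for integer flows.

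A carrier that accepts a load today is also deciding where one of its trucks will be tomorrow. What the truck is worth there depends on loads that have not yet been called in, and on where all the other trucks will be. The usual remedy is to ignore the second dependence. The expected recourse function is replaced with a sum of convex functions, one per location, so that each day's problem is a network flow problem with an integer solution.

Cheung and Powell (2000) asked whether the error of such an approximation can be removed. Their algorithm SHAPE removes it for continuous two-stage problems by tilting a strongly convex approximation with sample gradients. The application behind their work, however, has many stages and integer flows. With two stages, the approximation has to steer one decision to one point. With more stages, a single function has to guide decisions from exponentially many random states.

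Separable approximations have been developed as bounds (Birge and Wallace 1988), by structural arguments (Cheung and Powell 1996), and by learning from sample gradients (Godfrey and Powell 2002). Convergence of the learning methods is known for separable objectives (Powell et al. 2004) and for a scalar resource (Nascimento and Powell 2009). Other kinds of policies have guarantees for large fleets (Banerjee et al. 2022), for hub-and-spoke networks (Balseiro et al. 2021), and for large systems with a limited number of station types (Akturk et al. 2024). Jackson and Lacker (2023) bound the loss from distributed control of diffusions with smooth convex costs and uncoupled dynamics. We know of no published result that determines when separable approximations work in a multistage integer network with a few vehicles per location, where the dispatcher chooses every destination.

In this paper, we treat a separable approximation as a multiplier that controls the distribution of the number of vehicles at each location. It need not resemble the recourse function at all. This view leads to one functional, which is convex in the quantiles of those distributions. One version of the functional gives the best separable bound for every capacity distribution. The other approximates the optimal cost when demand is Poisson and dispersed.

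Section 1 states the model and defines the functional. Section 2 describes a procedure for minimizing it. Section 3 states and proves the four theorems, and §4 discusses their limits.

## 1. THE BASIC IDEA

There are $m$ locations, $T$ periods and $N$ vehicles. The state $S=(S_1,\dots,S_m)$ counts the vehicles at each location and must satisfy $0\le S_i\le B$. The bound $B$ and the initial state $S^1$ are integer.

At the start of period $t$, the dispatcher sees a finite random list $\omega_t$ of *offers*. An offer on lane $(i,j)$ is an arc from $i$ to $j$ with an integer capacity of at most $B$ and a profit in $[0,1]$ per vehicle. Lists in different periods are independent. Each vehicle uses an offer, moves empty from $i$ to $j$ at cost $c^t_{ij}\in[0,1]$, or stays at no cost. All moves take one period.

Let $C_t(S,S',\omega_t)$ be the least net cost of passing from $S$ to $S'$. In the *integer model*, states and flows are integer. In the *divisible model*, they are real.

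Let $V(S)=\sum_i v_i(S_i)$, where each $v_i$ is convex and continuous, and has integer breakpoints in the integer model. Define

$$F_t^V(S,\omega)=\min_{S'}\{C_t(S,S',\omega)+V(S')\},\qquad Q_t^V(S)=E\,F_t^V(S,\omega_t).\tag{1}$$

These functions are defined for every state in the box $[0,B]^m$, whatever its total. Problem (1) is a network with an origin node $i$ and a destination node $i'$ for each location, and an arc with cost $v_i$ from $i'$ to a root node.

Given $V_2,\dots,V_T$ and $V_{T+1}=0$, the *greedy policy* solves (1) with $V=V_{t+1}$ in period $t$. It breaks ties by taking the lexicographically smallest $S'$, which amounts to an infinitesimal linear correction of $V$. Its expected cost is $J(V)$. The optimal expected cost over all nonanticipative policies is $J^*$.

A *plan* $p$ specifies a distribution $p_{t,i}$ for the count at each location $i$ and period $t$, with $p_1$ concentrated at $S^1$. For separable $V$, the expectation $V(p_t)$ is determined by these marginals. For a nonseparable $Q$, we must also choose a coupling. We use the *independent* coupling $p_t^{\rm ind}$ and the *comonotone* coupling $p_t^{\rm co}$, which evaluates all quantile functions at one uniform random variable.

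Let $\mathcal V_t$ be the set of separable convex functions with $v_i(0)=0$ and slopes of absolute value at most $T+1-t$. In particular, $\mathcal V_{T+1}=\{0\}$. For either coupling $\ast$, define

$$D^{\ast}(p)=\sum_{t=1}^T\ \max_{V\in\mathcal V_{t+1}}\big[Q_t^V(p_t^{\ast})-V(p_{t+1})\big].\tag{2}$$

The $t$th term is a Lagrangian. It prices the requirement that the arrivals at each location be no more variable, in the convex order, than the plan prescribes. The multiplier of that requirement is a separable convex function, as in the duality of Dentcheva and Ruszczyński (2003) for dominance constraints.

## 2. A TWO-PHASE APPROXIMATION PROCEDURE

Consider the divisible model and fix an integer $M$. For each $i$ and each $2\le t\le T$, choose breakpoints $0\le q_1\le\dots\le q_M\le B$ and slopes $w_0\le\dots\le w_M$ of absolute value at most $T+1-t$. We use the breakpoints twice. They are the equally likely atoms of $p_{t,i}$, and they define the $i$th component of $V_t$:

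$$v_i(s)=w_0s+\sum_{k=1}^M(w_k-w_{k-1})(s-q_k)_+.\tag{3}$$

Let $R(q,w)$ be the sum of the brackets in (2) for this plan and these functions.

**LEMMA 1.** *For either coupling, $R$ is convex in $q$ and concave in $w$, and $\max_wR(q,w)=D^{\ast}(p)$.*

PROOF. Expression (3) is jointly convex in $(s,q)$. Hence $F_t^{V_{t+1}}(S,\omega)$ is jointly convex in $S$ and the breakpoints of $V_{t+1}$. Under either coupling, each $S_i$ is a breakpoint with a random index, and the law of the indices does not depend on $q$. The term $V_{t+1}(p_{t+1})$ is linear in $q$, because the breakpoints are ordered. This proves convexity. In $w$, each $F$ is a minimum of affine functions and the other term is linear.

Now take any $W\in\mathcal V_{t+1}$. Interpolate each component linearly between the atoms, and continue it outside them with the extreme permitted slopes. The result is at least $W$, agrees with $W$ at the atoms, and has the form (3) up to a constant. Its bracket in (2) is therefore no smaller. □

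**Algorithm: TWO-PHASE**

*Step 1.* Choose a coupling, the integer $M$, and feasible $(q,w)$.

*Step 2.* For each period, sample a state from the plan and a list of offers, and solve (1). Use the flows and dual prices to take a projected descent step in $q$ and a projected ascent step in $w$. Repeat.

*Step 3.* Average the iterates $q$ and round to multiples of $1/M$. Call the resulting plan $p$. From here on, count vehicles in units of $1/M$.

*Step 4a (comonotone).* For $t=T,\dots,1$, estimate $Q_t^{V_{t+1}}$ along an increasing path through the support of $p_t^{\rm co}$. Use its increments as the slopes of $V_t$.

*Step 4b (independent).* For $t=1,\dots,T-1$, simulate the policy built so far. Choose $V_{t+1}$ by stochastic gradient ascent on the concave function (12) below, and add a small random convex perturbation.

Like SHAPE, the procedure solves only networks and never smooths the decisions that it implements. The difference is that SHAPE changes all slopes of a component by the same amount, whereas Step 2 also moves the breakpoints. The convexity in Lemma 1 is a form of displacement convexity (McCann 1997).

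### An Example

Separable approximations can fail however they are fitted. Take $T=2$, $B=1$, six locations, and vehicles at locations 1 and 2. Every empty move costs 1, and profits are quoted in hundredths.

In period 1, lanes $(1,3)$, $(2,4)$ and $(2,5)$ each have an offer with probability $1/2$, with profit uniform on $[8,8.1]$. In period 2, lanes $(3,6)$, $(4,6)$ and $(5,5)$ each have an offer with probability $3/4$, with profits 2, 2 and 1. All these variables are independent.

A vehicle at location 5 is worth $3/4$. A vehicle at location 4 is worth $3/2$ if location 3 is empty, and $3/8$ otherwise. When the second vehicle has both offers, it should therefore go to location 5 exactly when the first vehicle has an offer. Under a separable approximation, its preference between the two offers is almost surely strict and is independent of that event.

## 3. PERFORMANCE OF SEPARABLE APPROXIMATIONS

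We first state the theorems. We then record the standard tools and three lemmas, after which we prove the theorems in order.

### Statement of the Theorems

A *separable bound* is a sequence of separable convex functions with $V_{T+1}=0$ and

$$Q_t^{V_{t+1}}(S)\le V_t(S)\quad\text{for all } t\le T \text{ and all states } S.\tag{4}$$

Backward induction gives $J^*\le J(V)\le V_1(S^1)$. Let $U^*$ be the infimum of $V_1(S^1)$ over all separable bounds. The constraints (4) are at least exponential in number and are not convex in $V$. Our first theorem needs no assumption on the distribution of $\omega_t$.

**THEOREM 1.** *In both models, $U^*=\inf_pD^{\rm co}(p)$. In the divisible model, for any $0<\varepsilon<1$, TWO-PHASE returns with probability at least $1-\varepsilon$ a separable bound with $V_1(S^1)\le U^*+\varepsilon$. The number of sampled network problems it solves is polynomial in $m$, $T$, $B$ and $1/\varepsilon$.*

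When $T=2$ and $\omega_1$ is deterministic, the plan concentrated at an optimal decision shows that $U^*=J^*$. The bound is thus exact in the two-stage setting of SHAPE.

For comparisons with $J^*$ over longer horizons, let $L\ge1$ and $0<\delta\le1$. We assume the following in every period.

- (A.1) The offers form a Poisson process. If $\lambda_{ij}$ is the mean number of offers on lane $(i,j)$, all row and column sums of $\lambda$ are at most $L$.
- (A.2) The lanes with $i\ne j$ and $\lambda_{ij}>\delta$ have total rate at most $\delta m$.
- (A.3) The locations can be divided into at most $\delta m$ zones so that, for $i\ne j$, the cost $c^t_{ij}$ is within $\delta$ of a number in $[0,1]$ determined by the two zones.

Rates, and the distributions of profits and capacities, may differ across lanes and periods. Assumption (A.2) holds if $\sum_{i\ne j}\lambda_{ij}^2\le\delta^2m$. Assumption (A.3) implies $\delta m\ge1$. It holds with $\delta=O(m^{-1/3})$ if the locations lie in a bounded planar region and the empty cost is a fixed charge plus a Lipschitz function of the endpoints.

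From here on, $\lesssim$ and $O(\cdot)$ hide factors that are polynomial in $B$ and $L$ and independent of $m$, $T$ and $\delta$.

**THEOREM 2.** *In the integer model under (A.1)–(A.3), there are separable convex approximations with*

$$\frac{J(V)-J^*}{mT}\lesssim\min\{T^2\delta^{1/7},\ \delta^{1/21}\}.$$

**THEOREM 3.** *For each $H>0$ and $L\ge 1$, there is a $c>0$ such that the following holds for all large $m$. Let $\lambda$ satisfy (A.1) and $\sum_{i\ne j}\lambda_{ij}^2\ge Hm$. Then some integer instance with $T=2$, $B=1$, one zone, and rates $\lambda$ in both periods has $J(V)\ge J^*+cm$ for every separable $V$.*

Together these theorems give a characterization. Consider a sequence of rate matrices satisfying (A.1), each used in every period, with $m\to\infty$. The best greedy policy loses $o(mT)$ for all data with bounded $B$ that satisfy (A.3) with $\delta\to0$ if and only if

$$\sum_{i\ne j}\lambda_{ij}^2=o(m).$$

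Theorem 3 uses the tie-breaking rule of §1.

**THEOREM 4.** *Assume (A.1)–(A.3).*

*(a) In the divisible model, TWO-PHASE, applied to blocks of periods, returns $V$ with $E\,J(V)-J^*\lesssim\delta^a mT$, where $a>0$ is an absolute constant. The number of sampled network problems it solves is polynomial in $m$, $T$ and $B$.*

*(b) In the integer model, there is an $\varepsilon_0>0$ such that, for every fixed $\delta$, it is NP-hard to find the first decision of a policy with cost at most $J^*+\varepsilon_0m$. This holds with $T=2$, $B=L=1$ and no offers in period 1.*

### Standard Tools

We use the bounded differences and Efron–Stein inequalities (Boucheron et al. 2013). We also use Mecke's formula (Last and Penrose 2017): for a Poisson process $\omega$ with intensity $\mu$ and a nonnegative $h$,

$$E\sum_{a\in\omega}h(a,\omega\setminus a)=\int E\,h(a,\omega)\,\mu(da).$$

**STOCHASTIC APPROXIMATION THEOREM** (Nemirovski et al. 2009). *Let a convex–concave function be defined on a product of compact convex sets of diameter $d$. Suppose unbiased subgradients and supergradients of norm at most $G$ can be sampled. Then the average of $k$ projected steps with stepsize $d/(G\sqrt k)$ has expected duality gap at most an absolute constant times $dG/\sqrt k$.*

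This includes concave maximization as a special case.

### Properties of the Approximations

Part (a) of the next lemma is classical (Gale and Politof 1981).

**LEMMA 2.** *(a) In a network with convex arc costs whose root absorbs any imbalance, let $f(z)$ be the least cost of an integer flow with supplies $z$. On any box where $f$ is finite, $f(z+e_k)-f(z)$ is nondecreasing in $z$.*

*(b) If $V\in\mathcal V_{t+1}$, then $F_t^V$ has slopes of absolute value at most $T+1-t$ in each coordinate.*

*(c) In the integer model, the greedy arrivals $S'$ change by at most $2B$ in $\ell_1$ when one offer is added or one $v_j$ is replaced. They change by at most $\|S-\tilde S\|_1$ when $S$ is replaced by a state $\tilde S$ with the same total.*

PROOF. (a) Take optimal flows for $z$ and $z+e_k+e_l$, where $l=k$ is allowed. A conformal decomposition of their difference contains a unit path from $k$ to the root. Transferring this path between the two flows gives flows for $z+e_k$ and $z+e_l$. By convexity of the arc costs, their total cost is no larger.

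(b) A vehicle can be deleted from a solution, or added and sent to a vacant space. Either change costs at most $1+(T-t)$ per unit.

(c) A small linear perturbation of $V$ makes the greedy arrivals the only optimal arrivals in both problems. Decompose the difference of two optimal flows conformally into simple unit paths and cycles. A cycle that avoids the modified arc can be transferred between the flows without increasing the sum of their costs. Both flows then remain optimal, so such a cycle does not affect the arrivals. What remains is at most $B$ cycles through the modified arc in the first case, and $\|S-\tilde S\|_1/2$ paths in the second. Each uses at most two arcs at the root. □

**LEMMA 3.** *Let $Y_1,\dots,Y_n$ be functions of a Poisson process with at most $\mu$ expected points and of at most $\mu$ further independent variables. Suppose that adding a point or changing a variable changes each $Y_j$ by at most $b$. Then*

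$$E\max_j|Y_j-EY_j|\le4b\sqrt{\mu\log 2n}.$$

PROOF. Condition on the number $\kappa$ of points. By bounded differences, the expected largest deviation from the conditional means is at most $b\sqrt{(4\kappa+\mu)\log(2n)/2}$. The conditional means are $b$-Lipschitz in $\kappa$, so their largest deviation from the means has expectation at most $b\sqrt{2\mu}$. Add the two bounds and apply Jensen's inequality. □

The next lemma is the main step. It says that a small family of separable statistics detects any large difference between $Q(S)$ and an average of $Q$ under independent marginals. The use of a small family of gradients follows Chatterjee and Dembo (2016). Removing one location at a time is the cavity method (Mézard and Montanari 2009).

**LEMMA 4.** *In the integer model under (A.1)–(A.3), let $V\in\mathcal V_{t+1}$ and $Q=Q_t^V$. There is a finite set $\mathcal N$ of separable functions, with slopes of absolute value at most $T+1$ and with $\log 2|\mathcal N|\lesssim T\delta^{4/7}m$, such that for every state $S$ and all marginals $p$,*

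$$|Q(S)-Q(p^{\rm ind})|\le\max_{\Psi\in\mathcal N}|\Psi(S)-\Psi(p)|+O(T\delta^{1/6}m).\tag{5}$$

PROOF. *Step 1. Modify the network.*

Delete the lanes described in (A.2). Give each zone an outbound hub and an inbound hub. Route each empty move from its origin through the two appropriate hubs to its destination, charging the zone cost between the hubs. Keep the holding arcs. Give capacity $B$ to the holding arcs and to the arcs between locations and hubs. These changes alter $Q$ by at most $3B\delta m$.

Join every node to the root in both directions by uncapacitated *penalty arcs* of cost $P=T+1$. This leaves the value unchanged. Indeed, a unit created by a penalty arc can be deleted, and a unit discarded by one can be sent to a vacant space, without raising the cost. The least cost $f(S,z)$ is now finite for every additional integer supply vector $z$. Its slopes in $S$ and $z$ are bounded by $P$.

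Put $\sigma_k=1$ at destination nodes and outbound hubs, and $\sigma_k=-1$ at origin nodes and inbound hubs. A *positive layer* supplies $B$ units at each outbound hub, and $B$ times an independent Poisson$(\delta)$ variable at each destination node. A *negative layer* withdraws in the same way from inbound hubs and origin nodes.

Let $\nu=\lceil\delta^{-1/2}\rceil$, and let $\theta_+,\theta_-$ be independent and uniform on $\{0,\dots,\nu-1\}$. Let $z$ be the sum of $\theta_+$ positive and $\theta_-$ negative independent layers. Put $\bar Q(S)=E f(S,z)$. A layer has expected size at most $2B\delta m$, so

$$|\bar Q-Q|\lesssim T\delta^{1/2}m.\tag{6}$$

*Step 2. Remove one location.*

Fix a state $X$ and a location $i$. Write $X^{i,s}$ for $X$ with its $i$th entry set to $s$. The *ports* of $i$ are its two hub arcs and its offers to or from other locations. Their expected number is at most $2L+2$. If port $a$ has far end $k(a)$ and carries $x_a$ units, the rest of the network receives the supply

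$$y(x)=\sum_a\sigma_{k(a)}x_ae_{k(a)}.$$

Let $g(y)$ be the least cost of the network without $i$ and $i'$, given $X$, $z$ and the additional supply $y$. Let $\ell_i(s,x)$ be the least cost on arcs incident to $i$ or $i'$ when location $i$ has $s$ vehicles, the ports carry $x$, and $z$ is ignored. Then

$$\Big|f(X^{i,s},z)-\min_x\{\ell_i(s,x)+g(y(x))\}\Big|\le P(|z_i|+|z_{i'}|).\tag{7}$$

The right side has mean $O(T\delta^{1/2})$.

For a remaining node $k$ and $\xi\in\{0,\dots,B\}$, put $\Delta_{k\xi}(y)=g(y+\sigma_k\xi e_k)-g(y)$. This is bounded by $PB$ and is monotone in $y$ by Lemma 2(a). For $y^-\le0\le y^+$, define

$$\Gamma_k=\sum_\xi|\Delta_{k\xi}(y^+)-\Delta_{k\xi}(y^-)|.$$

It bounds $|\Delta_{k\xi}(y)-\Delta_{k\xi}(0)|$ on the box $[y^-,y^+]$, and it grows with the box.

Suppose that $y^+$ and $y^-$ are fresh layers. Adding $y^+$ has the effect of raising $\theta_+$ by one. The average over $\theta_+$ therefore telescopes, and

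$$|E[\Delta_{k\xi}(y^+)-\Delta_{k\xi}(0)]|\le2PB/\nu.$$

The difference has constant sign, so this also bounds its expected absolute value. The same argument applies to $y^-$. Hence

$$E\,\Gamma_k\le4PB^2/\nu\lesssim T\delta^{1/2}.\tag{8}$$

The ports are independent of $g$. Since all remaining rates are at most $\delta$, they can be completed to fresh layers. Thus (8) also holds for the box formed by the possible values of $y(x)$.

*Step 3. Replace the rest of the network with prices.*

A *price system* $\pi$ gives each node $k$ numbers $\pi_k(0),\dots,\pi_k(B)$, with $\pi_k(0)=0$ and $|\pi_k|\le PB$. Define

$$\Psi_i^\pi(s)=E\min_x\Big\{\ell_i(s,x)+\sum_a\pi_{k(a)}(x_a)\Big\},\qquad\Psi^\pi(S)=\sum_i\Psi_i^\pi(S_i).\tag{9}$$

The expectation is over fresh offers at $i$, with $\pi$ held fixed.

Let $\pi_k^i(\xi)=\Delta_{k\xi}(0)$. Switching on the ports one at a time shows that, for all $x$,

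$$\Big|g(y(x))-g(0)-\sum_a\pi^i_{k(a)}(x_a)\Big|\le\sum_a\Gamma_{k(a)},$$

where the term for $a$ uses the box generated by the other ports. By Mecke's formula and (8), the right side has mean $O(T\delta^{1/2})$.

Next let $\pi_k(\xi)=f(X,z+\sigma_k\xi e_k)-f(X,z)$. This random price system does not depend on $i$. For $k\ne i,i'$, its two terms are minima over $x$ of the same local cost plus a value of $g$. So $\pi_k(\xi)$ lies between the extreme values of $\Delta_{k\xi}(y(x))$, and $|\pi_k(\xi)-\pi^i_k(\xi)|\le\Gamma_k$. By (8), replacing $\pi^i$ with $\pi$ changes $\Psi_i$ by $O(T\delta^{1/2})$ in mean. Together with (7), this gives

$$\bar Q(X^{i,s})=E\,g(0)+E\,\Psi_i^\pi(s)+O(T\delta^{1/2}).\tag{10}$$

The first term on the right does not depend on $s$.

*Step 4. Cover the functions $\Psi^\pi$.*

Fix any price system $\pi$, and let $\rho=\delta^{2/3}/3$. Mark each origin and destination node independently with probability $\rho$. In (9), multiply the rate of offer ports by $1/\rho$ if their far end is marked, and by zero otherwise. Call the result $\tilde\Psi_i$.

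Adding a port changes the minimum in (9) by at most $b=B(2P+1)$. Changing the mark at the end of a lane of rate $\lambda$ therefore changes $\tilde\Psi_i(s)$ by at most $b\lambda/\rho$. By the Efron–Stein inequality, its variance is at most $2Lb^2\delta/\rho$.

To bound the bias, let $Y$ and $Y'$ be the original and modified numbers of offers on that lane, with the mark random. They have equal means. Under the quantile coupling,

$$E|Y-Y'|\le2E(Y-1)_++2E(Y'-1)_+\le EY(Y-1)+EY'(Y'-1)\le2\lambda^2/\rho.$$

Summing over lanes bounds the bias by $4Lb\delta/\rho$. Thus $E|\tilde\Psi_i(s)-\Psi^\pi_i(s)|\lesssim T\delta^{1/6}$.

By Markov's inequality, some choice of at most $2\delta^{2/3}m$ marks gives $\sum_{i,s}|\tilde\Psi_i(s)-\Psi_i^\pi(s)|\lesssim T\delta^{1/6}m$. Round the prices toward zero to multiples of $\delta$. This changes each $\tilde\Psi_i$ by at most $\delta(2+2L/\rho)$.

The resulting function is determined by the marks and by the rounded prices at marked nodes and hubs. Let $\mathcal N$ consist of all such functions. Then

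$$|\mathcal N|\le(e\delta^{-2/3})^{2\delta^{2/3}m}\,(1+2PB/\delta)^{4B\delta^{2/3}m},$$

which gives the stated size. The penalty arcs bound all slopes by $P$.

*Step 5. Interpolate.*

For $0\le\tau\le1$, let $X$ have independent coordinates, equal to $S_i$ with probability $\tau$ and drawn from $p_i$ otherwise. Then

$$\frac{d}{d\tau}E\,\bar Q(X)=E\sum_i\sum_s\big(\mathbf 1\{s=S_i\}-p_i(s)\big)\bar Q(X^{i,s}).$$

By (10), this is an average of values $\Psi^\pi(S)-\Psi^\pi(p)$, up to an error $O(T\delta^{1/2}m)$. Apply Step 4, integrate over $\tau$, and use (6). □

### Proofs of the Theorems

PROOF OF THEOREM 1. *Step 1. Obtain a plan from a bound.*

Given a separable bound, define $p$ forward in time. Let $p_{t+1}$ consist of the marginals of the greedy arrivals when the state has law $p_t^{\rm co}$. Let $\bar C_t$ be the expected cost of that move. The same move is feasible for any $W\in\mathcal V_{t+1}$, so

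$$Q_t^W(p_t^{\rm co})-W(p_{t+1})\le\bar C_t=Q_t^{V_{t+1}}(p_t^{\rm co})-V_{t+1}(p_{t+1})\le V_t(p_t)-V_{t+1}(p_{t+1}).$$

Summing gives $D^{\rm co}(p)\le V_1(S^1)$.

*Step 2. Obtain a bound from a plan.*

Consider first the integer model. We use the greedy construction of Edmonds (1970), backward in time. Suppose that $V_{t+1}\in\mathcal V_{t+1}$ up to a constant, and put $Q=Q_t^{V_{t+1}}$.

The support of $p_t^{\rm co}$ is a chain. Extend it to a path from $0$ to $(B,\dots,B)$ that raises one coordinate by one unit at each step. Let $V_t(0)=Q(0)$. Let the slope of $v_i$ on $[s,s+1]$ be the increase in $Q$ at the step that raises coordinate $i$ from $s$ to $s+1$.

By Lemma 2(a,b), $V_t\in\mathcal V_t$ up to a constant. It equals $Q$ on the path. Any other state can be reached by taking only the needed steps of the path, in the same order. Each step then starts from a smaller state, so it increases $Q$ by no more than it did on the path. Hence (4) holds, and

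$$V_1(S^1)=\sum_t\big[Q_t^{V_{t+1}}(p_t^{\rm co})-V_{t+1}(p_{t+1})\big]\le D^{\rm co}(p).$$

*Step 3. Pass to divisible flows.*

Counting in units of $1/M$ gives an integer model, which we call the grid model. A plan on the grid has the same value of $D^\ast$ in the grid and divisible models. This follows from integrality of network flows, because interpolating $V$ on the grid cannot lower a bracket in (2). A bound on the grid is also a bound for real states. To see this, round each coordinate at random to a neighboring grid point, preserving its mean, and use convexity of $Q$.

By Lemma 2(b), moving each quantile function by at most $\eta$ in $L^1$ changes $D^\ast$ by at most $2T^2m\eta$. Every distribution on $[0,B]$ is within $B/M$, in this sense, of one with $M$ equally likely atoms. Letting $M\to\infty$ proves $U^*=\inf D^{\rm co}$.

*Step 4. Count the work.*

The sample gradients of $R$ are polynomially bounded, since penalty arcs bound the node prices without changing the value. By Lemma 1 and the stochastic approximation theorem, polynomially many iterations give, for either coupling,

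$$E\,D^\ast(p)\le\inf D^\ast+5T^2Bm/M.\tag{11}$$

Take $M=\lceil 20T^2Bm/\varepsilon^2\rceil$. By Markov's inequality, $D^{\rm co}(p)\le U^*+\varepsilon/2$ with probability at least $1-\varepsilon/2$.

In the construction of Step 2, replace $Q$ with an average of $F$ over fresh samples. Lemma 2 applies to this average, so the estimated function remains in $\mathcal V_t$ up to a constant. The path has $BMm+1$ points. By Hoeffding's inequality, polynomially many samples make the estimated function uniformly within $\varepsilon/(4T)$ of the exact construction, in all periods, with probability at least $1-\varepsilon/2$. Adding $\varepsilon/(4T)$ in each period restores (4) and leaves $V_1(S^1)\le D^{\rm co}(p)+\varepsilon/2$. □

PROOF OF THEOREM 2. *Step 1. Extract a plan from an optimal policy.*

An optimal policy may create strong dependence among locations. We remove the part that matters by an energy increment argument, in the manner of Frieze and Kannan (1999).

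Let $S_t^*$ and $C_t^*$ be the states and costs of an optimal policy. For a partition $Z$ of the finite set of state trajectories, let $p^Z$ be the random plan formed by the marginals conditional on the realized cell. Choose $Z$ to maximize

$$\sum_{t=1}^T\sum_iE\|p^Z_{t,i}\|_2^2-\delta^{-2/7}\log|Z|.$$

Comparison with the trivial partition gives $\log|Z|\le T\delta^{2/7}m$.

Fix $t$. In each cell, let $V$ attain the $t$th maximum in $D^{\rm ind}(p^Z)$. On every sample path,

$$C_t^*+V(S^*_{t+1})\ge F_t^V(S_t^*,\omega_t).$$

Also, $E\,V(S^*_{t+1})=E\,V(p^Z_{t+1})$. Although $V$ depends on $\omega_t$, it takes at most $|Z|$ values. Lemma 3, applied conditionally on $S_t^*$, gives

$$E\,F_t^V(S_t^*,\omega_t)\ge E\,Q_t^V(S_t^*)-O(T^{1/2}\delta^{1/7}m).$$

Now apply Lemma 4 in each cell, with state $S_t^*$ and marginals $p_t^Z$. Refine $Z$ to $Z'$ by recording the maximizing $\Psi$ in (5) and the sign of the difference. By orthogonality of conditional expectations and the choice of $Z$,

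$$\sum_iE\|p^{Z'}_{t,i}-p^Z_{t,i}\|_2^2\le\delta^{-2/7}\log(|Z'|/|Z|)\lesssim T\delta^{2/7}m.$$

The function $\Psi$ and the sign are constant on each cell of $Z'$. The expected maximum in (5) therefore equals $E|\Psi(p_t^{Z'})-\Psi(p_t^Z)|$. By the Cauchy–Schwarz inequality, this is $O(T^{3/2}\delta^{1/7}m)$.

Summing over $t$ gives $E\,D^{\rm ind}(p^Z)\le J^*+O(T^3\delta^{1/7}m)$. The plan of some cell satisfies the same bound.

*Step 2. Implement any plan $p$ by a greedy policy.*

For each $t<T$, draw an independent perturbation

$$\zeta(S)=\delta\sum_i\sum_{k=0}^{B-1}\zeta_{ik}(S_i-k)_+,$$

where the $\zeta_{ik}$ are independent and uniform on $[0,1]$. It is separable and convex, and $0\le\zeta\le\delta B^2m$.

Suppose the policy has been defined before period $t$. Let its state be $\hat S_t$, with marginals $\hat p_t$ taken over both offers and perturbations. For $V\in\mathcal V_{t+1}$, define the concave function

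$$\Phi_t(V)=E\,F_t^{V+\zeta}(\hat S_t,\omega_t)-V(p_{t+1}).\tag{12}$$

We choose $V$ to maximize $\Phi_t$, and act greedily with $V+\zeta$ at a cost $\hat C_t$.

For distinct $S'$ and $S''$, the difference $\zeta(S')-\zeta(S'')$ has a density. So the optimal arrivals are almost surely unique. Hence $\Phi_t$ is differentiable, with derivative $W(\hat p_{t+1})-W(p_{t+1})$ in direction $W$. Put

$$d_t=\max_{W\in\mathcal V_t}[W(\hat p_t)-W(p_t)],\qquad \gamma_t=d_{t+1}-[V(\hat p_{t+1})-V(p_{t+1})].$$

Then $\gamma_t$ is the largest derivative of $\Phi_t$ at $V$ in a direction $W-V$ with $W\in\mathcal V_{t+1}$. It is zero at a maximizer, but we retain it for later use. For $t=T$, take $V=\zeta=0$, so that $d_{T+1}=\gamma_T=0$. From (12),

$$E\hat C_t+d_{t+1}-\gamma_t\le\Phi_t(V)\le E\,Q_t^V(\hat S_t)-V(p_{t+1})+\delta B^2m.\tag{13}$$

By Lemma 2(c), adding an earlier offer or changing one location's earlier perturbation moves $\hat S_t$ by at most $2B$ in $\ell_1$. Lemmas 3 and 4, with $\mu=TLm$, give

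$$E\,Q_t^V(\hat S_t)\le Q_t^V(\hat p_t^{\rm ind})+O(T^2\delta^{1/7}m).$$

Next replace $\hat p_{t,i}$ by $p_{t,i}$ one coordinate at a time. The $i$th change is a difference of two expectations of one function of $S_i$, namely $Q_t^V$ averaged over the other coordinates. By Lemma 2(a,b), these functions are, up to constants, the components of a member of $\mathcal V_t$. Therefore

$$Q_t^V(\hat p_t^{\rm ind})\le Q_t^V(p_t^{\rm ind})+d_t.$$

Substitute both inequalities in (13) and sum over $t$. The terms $d_t$ telescope and $d_1=0$, so

$$E\sum_t\hat C_t\le D^{\rm ind}(p)+\sum_t\gamma_t+O(T^3\delta^{1/7}m).\tag{14}$$

Use the plan from Step 1, and fix a realization of the perturbations that is no worse than average. This proves the first bound of the theorem.

*Step 3. Remove the dependence on the horizon.*

Divide the horizon into blocks of at most $T_0$ periods, with one reset period after each full block. In a reset period, use $V(S)=2\|S-S^1\|_1$. Redirecting a vehicle from a surplus location to a deficit location saves 4 and costs at most 2, so the greedy policy returns to $S^1$. A reset in the last period is omitted.

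Apply Steps 1 and 2 to each block, started from $S^1$. The cost of any period lies in $[-N,N]$, and any state with total $N$ can be reached in one period. Changing the initial state of a block therefore changes its optimal cost by at most $2N$. Each reset period loses at most another $2N$.

Since $N\le Bm$, the loss per location and period is $O(T_0^2\delta^{1/7}+1/T_0)$. Take $T_0=\lceil\delta^{-1/21}\rceil$. □

PROOF OF THEOREM 3. Let $\lambda_0=H/(2L)$. Lanes with smaller rates contribute at most $Hm/2$ to the sum of squares. Hence at least $Hm/(2L^2)$ lanes between distinct locations have rate at least $\lambda_0$. Each location meets at most $2L/\lambda_0$ of them. We can therefore select $n$ such lanes $(i_k,j_k)$ with disjoint endpoints, where $n/m$ is bounded below in terms of $H$ and $L$.

Lane $k$ has an offer with probability $h_k\in[h,1-b]$, where $h=1-e^{-\lambda_0}$ and $b=e^{-L}$. Put $v=h/2$, and start one vehicle at each $i_k$. In period 1, empty moves are free and the selected lanes pay 1. In period 2, empty moves cost 1 and lane $k$ pays $v/h_k$. All other offers pay zero.

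Let $A$ be the set of selected lanes with an offer in period 1. Serving these offers and holding the other vehicles earns $|A|+v(n-|A|)$ in conditional expectation.

For a greedy policy, let $A'\subseteq A$ be the lanes served. Let $I$ be the set of $k$ for which $i_k$ is occupied after period 1. Then $|A'|+|I|\le n$. Only lanes in $I$ can earn a profit in period 2. If $k\in I\cap A'$, then $j_k$ is occupied. With probability at least $b$, independently of lane $k$, it has no outgoing offer. Serving lane $k$ then requires an empty move that cancels the profit.

The policy thus earns at most $|A'|+v|I|-vb|I\cap A'|$. Its loss is at least

$$(1-v)|A\setminus A'|+v(n-|A'|-|I|)+vb|I\cap A'|\ \ge\ vb\big[(n-|A|-|I|)_++|I\cap A|\big].$$

A vehicle arriving at $i_k$ in period 1 could be sent to any vacant $i_l$ at no cost. So $I$ is an initial segment of a fixed ordering, determined by the slopes of $V_2$ and the tie-breaking rule.

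Let $I_0$ consist of the first $\lceil bn/2\rceil$ lanes in this ordering. If $I\supseteq I_0$, the bracket is at least $|I_0\cap A|$. Otherwise it is at least $n-|A|-bn/2$. Both variables have mean at least $hbn/2$ and variance at most $n$. The expected loss is therefore at least $vb(hbn/2-2\sqrt n)$. □

PROOF OF THEOREM 4. (a) Any divisible policy can be followed on the grid of mesh $1/M$ by rounding its states while preserving their totals. Rerouting the differences by empty moves costs at most $2m/M$ per period. Integrality of network flows then gives flows on the grid.

The grid model is an integer model with $BM$ in place of $B$. By Step 1 of the proof of Theorem 2 and by (11), the computed plan satisfies

$$E\,D^{\rm ind}(p)\le J^*+O\big(M^{\alpha}T^3\delta^{1/7}m+T^2m/M\big)$$

for an absolute constant $\alpha$.

It remains to make the $\gamma_t$ in (14) small. In grid units, represent $V$ by its coefficients on the functions $(S_i-k)_+$. One simulation of the policy gives a bounded unbiased gradient of $\Phi_t$. Shifting the coefficients by a vector $u$ changes the law of $V+\zeta$ by at most $\|u\|_1/\delta$ in total variation. Since $1/\delta\le m$, the gradient of $\Phi_t$ has a polynomial Lipschitz constant. Hence, for a polynomially bounded $K$ and every $0<\theta\le1$,

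$$\gamma_t\le\frac{\max\Phi_t-\Phi_t(V)}{\theta}+K\theta.$$

By the stochastic approximation theorem, polynomially many steps make $E\gamma_t\le1/M$. Inequality (14) applies conditionally on the fitted functions, with fresh perturbations for the final policy. The divisible greedy policy stays on the grid, because its lexicographic optimum is attained at a vertex.

Finally, use blocks of length $T_0$ and take $M=T_0^2$. The loss per location and period is $O(T_0^{2\alpha+2}\delta^{1/7}+1/T_0)$. Choose $T_0=\lceil\delta^{-a}\rceil$ with $a=1/(14\alpha+21)$.

(b) Maximum cut is APX-hard on graphs of maximum degree three (Alimonti and Kann 2000). Thus, for some $\varepsilon_1>0$, it is NP-hard to find a cut within $\varepsilon_1n$ of the maximum in such a graph with $n$ nonisolated vertices.

Fix a small constant $\lambda\le1/3$, and let $k=\lceil1/\delta\rceil$. For each vertex, create $k$ active locations, $k$ spare locations and $k$ vehicles, so that $m=2nk$. Empty moves are free in period 1 and cost 1 in period 2. In period 2, each lane between active locations of adjacent vertices has rate $\lambda/k$ and profit 1. Assumptions (A.1)–(A.3) hold.

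Let $x_u$ be the fraction of active locations of vertex $u$ that are occupied after period 1. Consider an offer that shares no endpoint with another offer. It yields net profit 1 if its origin is occupied and its destination is vacant. Otherwise it yields nothing, because it is unusable or requires an empty move. The expected number of all other offers is at most $3\lambda nk\cdot12\lambda$. The optimal expected profit in period 2 is therefore within $36\lambda^2nk$ of

$$\lambda k\sum_{\text{edges }uv}\big[x_u(1-x_v)+x_v(1-x_u)\big].\tag{15}$$

Take $\varepsilon_0=\lambda^2$. A decision within $\varepsilon_0m$ of optimal makes the sum in (15) at least the maximum cut minus $74\lambda n$. The sum is multilinear, so $x$ can be rounded to a cut, one coordinate at a time, without loss. Choosing $74\lambda<\varepsilon_1$ completes the reduction. □

The last construction also shows why Theorem 2 cannot be proved by approximating the recourse function uniformly. Let each vertex keep its vehicles all in its active locations or all in its spare locations. A separable function has the same sum at a cut and its complement as at the two trivial cuts. For a maximum cut and small $\lambda$, the corresponding sums of the recourse function differ by a constant multiple of $m$, however small $\delta$ is.

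## 4. SUMMARY

We have described the reach of separable approximations through one functional of the marginal distributions of the state. With comonotone coupling, its infimum is the best separable bound, for any capacity distributions that are independent across periods. With independent coupling, its minimum approximates the optimal cost under (A.1)–(A.3). For divisible flows, both versions are convex in the quantiles and can be minimized with sample gradients.

For integer flows under (A.1) and (A.3), the sum of the squared lane rates decides whether near-optimal separable approximations always exist. When they do, running the policy requires one network problem per period. Finding the approximation is nevertheless NP-hard, so no polynomial-time updating rule can succeed on all such instances unless NP-hard problems are tractable.

Several limits remain. Theorem 1 does not bound $U^*-J^*$ beyond the two-stage case. The exponents in Theorems 2 and 4 are small, we do not claim that they are sharp, and the bounds are not numerically useful at practical sizes. Travel times of several periods and demand that is dependent across periods are not covered. The procedure has not been tested computationally.

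## REFERENCES

- Akturk, D., O. Candogan, V. Gupta. 2024. Managing resources for shared micromobility: Approximate optimality in large-scale systems. *Management Sci.*, doi:10.1287/mnsc.2022.02023.
- Alimonti, P., V. Kann. 2000. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* **237** 123–134.
- Balseiro, S., D. Brown, C. Chen. 2021. Dynamic pricing of relocating resources in large networks. *Management Sci.* **67** 4075–4094.
- Banerjee, S., D. Freund, T. Lykouris. 2022. Pricing and optimization in shared vehicle systems: An approximation framework. *Oper. Res.* **70** 1783–1805.
- Birge, J., S. Wallace. 1988. A separable piecewise linear upper bound for stochastic linear programs. *SIAM J. Control Optim.* **26** 725–739.
- Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.
- Chatterjee, S., A. Dembo. 2016. Nonlinear large deviations. *Adv. Math.* **299** 396–450.
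- Cheung, R., W. Powell. 1996. An algorithm for multistage dynamic networks with random arc capacities, with an application to dynamic fleet management. *Oper. Res.* **44** 951–963.
- Cheung, R., W. Powell. 2000. SHAPE – A stochastic hybrid approximation procedure for two-stage stochastic programs. *Oper. Res.* **48** 73–79.
- Dentcheva, D., A. Ruszczyński. 2003. Optimization with stochastic dominance constraints. *SIAM J. Optim.* **14** 548–566.
- Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach, 69–87.
- Frieze, A., R. Kannan. 1999. Quick approximation to matrices and applications. *Combinatorica* **19** 175–220.
- Gale, D., T. Politof. 1981. Substitutes and complements in network flow problems. *Discrete Appl. Math.* **3** 175–186.
- Godfrey, G., W. Powell. 2002. An adaptive dynamic programming algorithm for dynamic fleet management, I. *Transportation Sci.* **36** 21–39.
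- Jackson, J., D. Lacker. 2023. Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901.
- Last, G., M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.
- McCann, R. 1997. A convexity principle for interacting gases. *Adv. Math.* **128** 153–179.
- Mézard, M., A. Montanari. 2009. *Information, Physics, and Computation*. Oxford University Press.
- Nascimento, J., W. Powell. 2009. An optimal approximate dynamic programming algorithm for the lagged asset acquisition problem. *Math. Oper. Res.* **34** 210–237.
- Nemirovski, A., A. Juditsky, G. Lan, A. Shapiro. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* **19** 1574–1609.
- Powell, W., A. Ruszczyński, H. Topaloglu. 2004. Learning algorithms for separable approximations of discrete stochastic optimization problems. *Math. Oper. Res.* **29** 814–836.
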